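\documentclass{elsarticle}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathcal{R}}
\newcommand{\SSE}{\mathrm{SSE}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\biboptions{authoryear}

\begin{document}

\begin{frontmatter}
\title{Posterior Propriety of Relevance Vector Machines under Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The relevance vector machine is a kernel regression model that is often fitted with improper priors. The conditions known to be necessary for its posterior propriety differ widely from those known to be sufficient. We give a necessary and sufficient condition that holds for every kernel matrix, every response vector, every common prior on the penalty parameters and every prior on the error variance. For a class of radial kernels we also give an exact test when the kernel parameter has a prior of its own. That prior may need finite moments of an order proportional to the sample size.
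\end{abstract}
\end{frontmatter}

\section{Introduction}

When a dataset has more covariates, $p$, than observations, $n$, a convenient way to build a nonlinear predictor is to expand the regression function in kernels centered at the observed covariate vectors. With an intercept, this leaves $n+1$ coefficients whatever the value of $p$. The relevance vector machine (RVM) of \cite{tip} gives each coefficient a normal prior with its own precision $\lambda_i$, called a penalty parameter. The $\lambda_i$'s receive priors proportional to $\lambda_i^{a-1}e^{-b\lambda_i}$, and the error precision receives a prior of the same form. These priors are often chosen to be improper. Propriety of the posterior must then be proved, because simulation output need not reveal its failure \citep{hc}.

\cite{dr1} showed that $-1/2<a<0$ is necessary for propriety when $b=0$, which rules out the usual default choices. They also gave sufficient conditions, all of which require a proper prior on the $\lambda_i$'s. This gap led \cite{dr2} to replace the RVM by a model with a single penalty parameter. The RVM is also a linear mixed model with $n+1$ variance components. Propriety of linear mixed models was studied by \cite{hc}, \cite{sth} and \cite{rh}, and that of generalized linear mixed models by \cite{rr}. These results mainly concern gamma and power priors, they treat the design matrix as known, and in general their necessary conditions do not match their sufficient conditions.

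In this article we determine exactly when the RVM posterior is proper. The priors are arbitrary measures, which need not have densities or power law tails. For example, suppose that the kernel is strictly positive definite and the data are in general position. Let $G(t)$ be the prior mass of $\{\lambda_i^{-1/2}\le t\}$ and let $\nu$ be the prior of the error standard deviation $\sigma$. Then the posterior is proper if and only if
\begin{equation}\label{eq:head}
\int_0^\infty\!\!\int_0^\infty\bigg\{\frac{G(t)}{1+\sigma+t}\bigg\}^{n+1}dt\,\nu(d\sigma)<\infty .
\end{equation}
Our main theorem covers all kernel matrices and all responses. We then put a prior on the kernel parameter. The model is no longer a mixed model with a known design, and a further source of impropriety appears.

Several of our tools are classical. Splitting an integral according to the order of its variables is the method of \cite{hepp}. For priors with polynomial tails, \cite{ke} recently used this method to study posterior moments in binary regression. The chains of sets in Section 2 come from the principal partition of a matroid \citep{fuj}, and related rank conditions govern the rank one Brascamp--Lieb inequalities \citep{bar}. Expansions of kernel matrices at large bandwidth appear in \cite{bds}, \cite{mure} and \cite{bu}. The main additional ingredients here are two-sided bounds that hold for every prior (Lemma \ref{lem:chain}) and uniformly in the kernel parameter (Lemma \ref{lem:theta}).

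Section 2 treats the RVM with a fixed kernel, and Section 3 treats an unknown kernel parameter. Section 4 discusses the results and their limits. All proofs are in the Appendix.

\section{Relevance Vector Machine and its Propriety}

Let $y\in\R^n$ be the response vector and $x_1,\dots,x_n\in\R^p$ the covariate vectors. Put $N=n+1$ and $E=\{0,1,\dots,n\}$. Let $K$ be the $n\times N$ matrix whose $i$th row is $(1,k_\theta(x_i,x_1),\dots,k_\theta(x_i,x_n))$, where $k_\theta$ is the kernel and $\theta$ is fixed for now. The columns of $K$ are indexed by $E$. We consider the model
\begin{subequations}\label{eq:rvm}
\begin{align}
y|\beta,\sigma&\sim \mathcal N(K\beta,\sigma^2I),\\
\beta|\lambda&\sim \mathcal N(0,D^{-1}),\quad D=\diag(\lambda_0,\dots,\lambda_n),\\
s_i=\lambda_i^{-1/2}&\sim\mu\ \ (i\in E),\qquad \sigma\sim\nu .
\end{align}
\end{subequations}
Here $\mu$ and $\nu$ are nonzero sigma-finite Borel measures on $\R_+=(0,\infty)$, and the joint prior of $(s_0,\dots,s_n,\sigma)$ is the product measure. The priors of \cite{tip}, namely $\pi(\lambda_i)\propto\lambda_i^{a-1}e^{-b\lambda_i}$ and $\pi(1/\sigma^2)\propto(1/\sigma^2)^{c-1}e^{-d/\sigma^2}$, correspond to
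\begin{equation}\label{eq:gamma}
\mu(ds)\propto s^{-2a-1}e^{-b/s^2}ds,\qquad \nu(d\sigma)\propto\sigma^{-2c-1}e^{-d/\sigma^2}d\sigma .
\end{equation}
With $\Sigma=\sigma^2I+KD^{-1}K^T$, integrating out $\beta$ and the $s_i$'s gives
\begin{equation}\label{eq:f}
f(y|\sigma)=\int_{\R_+^N}\frac{\exp\{-y^T\Sigma^{-1}y/2\}}{(2\pi)^{n/2}(\det\Sigma)^{1/2}}\,\mu^N(ds).
\end{equation}
Posterior propriety means that $m(y)=\int f(y|\sigma)\,\nu(d\sigma)$ is finite.

The prior $\mu$ enters our condition through $G(t)=\mu((0,t])$ and its total mass $M\in(0,\infty]$. When $G(t)<\infty$ for all $t$, let
$$Q(u)=\inf\{t:G(t)\ge u\},\qquad 0<u<M,$$
be its quantile function.

The kernel enters through ranks. Let $H$ be a matrix with columns indexed by $E_H$. For $J\subseteq E_H$, let $H_J$ be the submatrix of columns in $J$ and $\rho_H(J)$ its rank. Let $\underline\rho_H$ be the greatest convex function on $[0,|E_H|]$ such that $\underline\rho_H(|J|)\le\rho_H(J)$ for all $J$. We call $J$ \emph{tight} if equality holds. A \emph{chain} of $H$ is a strictly increasing sequence of tight sets
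$$\emptyset=F_0\subset F_1\subset\dots\subset F_k=E_H$$
into which no further tight set can be inserted. For a chain, put $q_j=|F_j|-|F_{j-1}|$ and $r_j=\rho_H(F_j)-\rho_H(F_{j-1})$. For $0<L\le M$, define
\begin{equation}\label{eq:W}
W_H^L(\sigma)=\sum_{\text{chains of }H}\ \int_{L>u_1>\dots>u_k>0}\ \prod_{j=1}^k\frac{u_j^{q_j-1}}{\{\sigma+Q(u_j)\}^{r_j}}\,du .
\end{equation}

The response enters through its sparse representations. Write $\rho=\rho_K$ and $r=\rho(E)$. Let $P_H$ be the orthogonal projection onto the column space of $H$, and let $\SSE=y^T(I-P_K)y$. Let $\mathcal S$ be the family of inclusion-minimal sets $S\subseteq E$ for which $P_Ky$ lies in the column space of $K_S$. Thus $\mathcal S=\{\emptyset\}$ if $P_Ky=0$. For $S\in\mathcal S$, put $K/S=(I-P_{K_S})K_{E\setminus S}$.

\begin{thm}\label{thm:main}
Consider the RVM in \eqref{eq:rvm} and fix any $L\in(0,M)$. The posterior is proper if and only if $G(t)<\infty$ for all $t$ and the following conditions hold.
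\begin{enumerate}[label=(\roman*)]
\item $W_K^M(1)<\infty$.
\item $\displaystyle\int_{[1,\infty)}\sigma^{r-n}\,W_K^M(\sigma)\,\nu(d\sigma)<\infty$.
\item $\displaystyle\int_{(0,1)}\sigma^{r-n}e^{-\SSE/(2\sigma^2)}\,W_{K/S}^L(\sigma)\,\nu(d\sigma)<\infty$ for every $S\in\mathcal S$.
\end{enumerate}
\end{thm}
\noindent\textbf{Proof:} Given in the Appendix.\\

In the two cases of most practical interest, the chains need not be computed. To state them, put
$$\Gamma^L_{q,l}(\sigma)=\int_0^L\bigg\{\frac{u}{\sigma+Q(u)}\bigg\}^{q-1}du\ \bigg\{\int_0^L\frac{du}{\sigma+Q(u)}\bigg\}^{l}.$$

\begin{thm}\label{thm:simple}
\begin{enumerate}[label=(\roman*)]
\item Suppose that any $r$ columns of $K$ are linearly independent and that $P_Ky$ is not in the span of fewer than $r$ columns. Then the posterior is proper if and only if
\begin{equation}\label{eq:generic}
\int_0^\infty\!\!\int_0^\infty\sigma^{r-n}e^{-\SSE/(2\sigma^2)}\frac{G(t)^{n+1}}{(1+\sigma+t)^{r+1}}\,dt\,\nu(d\sigma)<\infty .
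\end{equation}
\item Suppose that $r=n$. Let $v$ span the null space of $K$, and let $q$ be the size of its support. Let $q_*$ be the largest number of zeros that a solution of $K\beta=y$ has in this support. Let $l_*$ be the number of zeros outside the support, which is the same for all solutions. Then Theorem \ref{thm:main} holds with $W_K^M$ replaced by $\Gamma^M_{q,N-q}$ and every $W^L_{K/S}$ replaced by $\Gamma^L_{q_*,l_*}$.
\end{enumerate}
\end{thm}
\noindent\textbf{Proof:} Given in the Appendix.\\

Part (ii) applies to every response whenever the kernel is strictly positive definite and the $x_i$'s are distinct. When $r=n$, \eqref{eq:generic} reduces to \eqref{eq:head}. For the priors \eqref{eq:gamma}, all the integrals can be resolved.

\begin{prop}\label{prop:gamma}
Consider the priors \eqref{eq:gamma} with $a,b,c,d\in\R$, and let $\alpha=\max(-2a,0)$. The posterior is proper if and only if the following conditions hold.
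\begin{enumerate}[label=(\roman*)]
\item Either $b>0$, or $b=0$ and $a<0$.
\item $\rho(J)+2a|J|>0$ for every nonempty $J\subseteq E$.
\item $n+2c>\alpha N$.
\item Either $\SSE+2d>0$, or $\SSE+2d=0$ and $n+2c<r_*$. Here $r_*=r$ if $b>0$. If $b=0$, then $r_*$ is the minimum of $\rho(J)+\alpha(N-|J|)$ over the sets $J$ for which $P_Ky$ lies in the column space of $K_J$.
\end{enumerate}
\end{prop}
\noindent\textbf{Proof:} Given in the Appendix.

\begin{rem}
The necessary condition of \cite{dr1} is (i) together with the case $J=\{0\}$ of (ii). Their sufficient conditions are the case $a,b>0$, $\SSE+2d>0$. If any $n$ columns of $K$ are independent, $b=0$ and $d>0$, then the exact range of $a$ is
$$-\frac{\min(n,n+2c)}{2(n+1)}<a<0 .$$
If $r=n$ and $d=0$, then (iv) forces $c<0$. Hence, for a Gaussian kernel and distinct $x_i$'s, the prior $\pi(1/\sigma^2)\propto\sigma^2$ gives an improper posterior even when $a,b>0$. This prior is suggested in \cite{dr1} and used for the RVM fits in \cite{dr2}.
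\end{rem}

\begin{rem}
For other priors, comparing exponents is not enough. In the setting of \eqref{eq:head}, let $\nu$ be proper and let $\pi(\lambda_i)\propto\lambda_i^{-1-n/(2n+2)}\{\log(e+1/\lambda_i)\}^{-\gamma}$. Then $G(t)$ is of order $t^{n/N}(\log t)^{-\gamma}$ for large $t$, so the posterior is proper if and only if $\gamma>1/(n+1)$.

The ordering in \eqref{eq:W} also matters. Take the kernel $1+x^Tx'$ and the five points $(1,0),(2,0),(3,0),(0,1),(1,1)$. The only chain of $K$ is $\emptyset\subset\{0,1,2,3\}\subset E$, with $(q_1,r_1)=(4,2)$ and $(q_2,r_2)=(2,1)$. Let $G(t)$ be of order $t^{1/2}(\log t)^{-\gamma}$ for large $t$. With $z_j=\log u_j$, condition (i) of Theorem \ref{thm:main} becomes $\int_{z_1>z_2>1}z_1^{-4\gamma}z_2^{-2\gamma}dz<\infty$, that is, $\gamma>1/3$. Dropping the ordering would give the wrong threshold $1/2$.
\end{rem}

\section{Relevance Vector Machine with Unknown Kernel Parameter and its Propriety}

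A fully Bayesian analysis gives $\theta$ a prior instead of choosing it by cross validation. Let $n\ge2$ and $k_\theta(x,x')=\varphi(\|x-x'\|/\theta)$. We add to \eqref{eq:rvm} an independent prior $\Pi$ on $\theta$, where $\Pi$ is a nonzero sigma-finite measure on $\R_+$. We write $f(y|\theta,\sigma)$ for \eqref{eq:f}, so that now $m(y)=\iint f(y|\theta,\sigma)\,\nu(d\sigma)\,\Pi(d\theta)$. We make two assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item The kernel is strictly positive definite on $\R^p$. The function $\varphi$ is continuous on $[0,\infty)$, has a continuous negative derivative on $\R_+$, and satisfies $\varphi(0)=1$ and $\varphi(\infty)=0$. For some $\kappa\in(0,2]$ and all $z>0$, $\{1-\varphi(zt)\}/\{1-\varphi(t)\}\to z^\kappa$ as $t\to0$.
\item The $x_i$'s are distinct. If $\kappa=2$, they are affinely independent.
\end{enumerate}
The Laplace kernel satisfies (A1) with $\kappa=1$ and the Gaussian kernel with $\kappa=2$. Almost every design $(x_1,\dots,x_n)$ is affinely independent when $p\ge n-1$.

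Let $A_\theta=(k_\theta(x_i,x_j))_{i,j=1}^n$ and $\epsilon_\theta=1-\varphi(1/\theta)\in(0,1)$. Let $\one$ be the vector of ones. The null space of $K$ is spanned by $v=v(\theta)$, where $v_0=-1$ and $(v_1,\dots,v_n)^T=A_\theta^{-1}\one$. Define
\begin{align*}
U(\theta,\sigma)&=\int_0^\infty\frac{G(t)^{n+1}}{(\sigma+t)^2(\sigma+\epsilon_\theta t)^{n-1}}\,dt,\\
Z(\theta,\sigma)&=\epsilon_\theta\int_0^\infty\prod_{i=0}^n h(|v_i|t)\,dt,\qquad
h(t)=\int_{\{s:\,\sigma+\epsilon_\theta s>t\}}\frac{\mu(ds)}{\sigma+\epsilon_\theta s}.
\end{align*}
The test for propriety is
\begin{equation}\label{eq:test}
\iint\{U(\theta,1+\sigma)+Z(\theta,1+\sigma)\}\,\nu(d\sigma)\,\Pi(d\theta)<\infty .
\end{equation}

\begin{thm}\label{thm:theta}
Assume (A1) and (A2).
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:test} fails, the posterior is improper for every $y$. If \eqref{eq:test} holds, the posterior is proper for Lebesgue almost every $y$. If in addition $\int_{(0,1)}\sigma^{-n}\nu(d\sigma)<\infty$, it is proper for every $y$.
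\item Let $p\ge n-1$ and let $\Pi$ have a density that is bounded on compact subsets of $\R_+$. For every design outside a Lebesgue null set, which does not depend on the priors, \eqref{eq:test} is equivalent to
$$\iint U(\theta,1+\sigma)\,\nu(d\sigma)\,\Pi(d\theta)<\infty .$$
\end{enumerate}
\end{thm}
\noindent\textbf{Proof:} Given in the Appendix.

\begin{prop}\label{prop:theta}
In the setting of Theorem \ref{thm:theta}(ii), consider the priors \eqref{eq:gamma} and let $\alpha=\max(-2a,0)$. Then \eqref{eq:test} holds if and only if the following conditions hold.
\begin{enumerate}[label=(\roman*)]
\item Either $b>0$, or $b=0$ and $a<0$.
\item Either $d>0$, or $d=0$ and $c<0$.
\item $\alpha N<\min(n,n+2c)$.
\item $\int\omega(\theta)\,\Pi(d\theta)<\infty$, where $\omega(\theta)$ equals $1$, $\log(e/\epsilon_\theta)$ or $\epsilon_\theta^{1-\alpha N}$ according as $\alpha N<1$, $\alpha N=1$ or $\alpha N>1$.
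\end{enumerate}
\end{prop}
\noindent\textbf{Proof:} Given in the Appendix.\\

For the Gaussian kernel, $\epsilon_\theta$ is of order $(1+\theta)^{-2}$. Take $(a,b)=(-1/4,0)$ and $c,d>0$. For every $y$, the posterior is then proper if and only if
$$\int(1+\theta)^{n-1}\,\Pi(d\theta)<\infty .$$
Thus a half Cauchy prior on $\theta$ gives an improper posterior, and so does any fixed inverse gamma prior once $n$ is large. This cannot be seen by fixing $\theta$. The proof of Theorem \ref{thm:theta} shows that $v(\theta)$ has a zero entry for only finitely many $\theta$, and by Proposition \ref{prop:gamma} the posterior given any other $\theta$ is proper.

\section{Conclusion and Discussion}

For a fixed kernel, Theorem \ref{thm:main} settles posterior propriety of the RVM \eqref{eq:rvm} for all priors and all data. Improper priors on the penalty parameters are allowed, provided they have finite mass near $\lambda_i=\infty$ and their mass near $\lambda_i=0$ grows slowly enough. When the kernel parameter is unknown, the columns of $K$ approach one another as $\theta\to\infty$. The data then constrain the coefficients only weakly, and the tail of the prior on $\theta$ has to compensate.

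Two cases with unknown $\theta$ remain open here. Assumption (A2) excludes smooth kernels with affinely dependent covariate vectors, for which $A_\theta$ degenerates at several different rates \citep{bu}. Also, when $\int_{(0,1)}\sigma^{-n}\nu(d\sigma)=\infty$, Theorem \ref{thm:theta} does not identify the exceptional null set of responses.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Notation.} For $X,Y\in[0,\infty]$, $X\lesssim Y$ means $X\le CY$ for a finite constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Constants never depend on $\sigma$ or on the variables of integration. In the arguments for Section 3 they do not depend on $\theta$ either. When $G$ is finite, $Q(u)\le t$ if and only if $u\le G(t)$. Hence $Q$ takes values in $\R_+$ and maps Lebesgue measure on $(0,M)$ to $\mu$. By Tonelli's theorem, for $q,l\ge1$,
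\begin{equation}\label{eq:parts}
\int_0^M\frac{u^{q-1}\,du}{\{\sigma+Q(u)\}^{l}}=\frac lq\int_0^\infty\frac{G(t)^q\,dt}{(\sigma+t)^{l+1}} .
\end{equation}

\begin{defn}
A set $B\subseteq E_H$ is a basis of $H$ if $|B|=\rho_H(B)=\rho_H(E_H)$. For a positive vector $t$, let $\Phi_H(t)=\max_B\prod_{i\in B}t_i$, where the maximum is over the bases of $H$.
\end{defn}

The function $\Phi_H$ is homogeneous, and it is nondecreasing in each argument. Let $m=|E_H|$, $t_{i_1}\ge\dots\ge t_{i_m}$ and $J_l=\{i_1,\dots,i_l\}$. Then
\begin{equation}\label{eq:greedy}
\Phi_H(t)=t_{i_m}^{\rho_H(E_H)}\prod_{l<m}\Big(\frac{t_{i_l}}{t_{i_{l+1}}}\Big)^{\rho_H(J_l)}=\prod_{l=1}^m t_{i_l}^{\rho_H(J_l)-\rho_H(J_{l-1})}.
\end{equation}
This is the greedy formula of \cite{edm}. To check it, note that $\prod_{i\in B}t_i$ is the middle expression with $|B\cap J_l|$ in place of $\rho_H(J_l)$. We have $|B\cap J_l|\le\rho_H(J_l)$, with equality for all $l$ when $B$ consists of the $i_l$ at which the rank increases.

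The first lemma is a standard property of principal partitions \citep{fuj}. We prove it for completeness.

\begin{lemma}\label{lem:pp}
For every chain of $H$, the function $\underline\rho_H$ is linear on each interval $[|F_{j-1}|,|F_j|]$. The slopes $r_j/q_j$ are nondecreasing in $j$, and $r_1/q_1=\min_{J\ne\emptyset}\rho_H(J)/|J|$. If $r_j=0$, then $q_j=1$.
\end{lemma}
\noindent\textbf{Proof:}\\
Every corner of the piecewise linear function $\underline\rho_H$ is located at $|F|$ for some tight set $F$. Suppose a tight set $J$ neither contains this $F$ nor is contained in it. Then $|J|$ and $|F|$ lie strictly between $|J\cap F|$ and $|J\cup F|$, and the two pairs have the same sum. By convexity and the corner at $|F|$,
\begin{align*}
\rho_H(J\cap F)+\rho_H(J\cup F)&\ge\underline\rho_H(|J\cap F|)+\underline\rho_H(|J\cup F|)\\
&>\underline\rho_H(|J|)+\underline\rho_H(|F|)=\rho_H(J)+\rho_H(F).
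\end{align*}
This contradicts the submodularity of rank. So $F$ belongs to every chain, which proves linearity. The slopes are nondecreasing by convexity. Also $\rho_H(J)\ge\underline\rho_H(|J|)\ge|J|r_1/q_1$, with equality at $J=F_1$. If $r_j=0$, all earlier slopes vanish and $\rho_H(F_j)=0$. Every subset of $F_j$ is then tight, so $q_j=1$.

\begin{lemma}\label{lem:chain}
Let $0<L\le\infty$ and let $\tau:(0,L)\to\R_+$ be nondecreasing. Then, with constants depending only on $H$,
$$\int_{(0,L)^{E_H}}\frac{du}{\Phi_H\big((\tau(u_i))_{i\in E_H}\big)}\asymp\sum_{\text{chains of }H}\ \int_{L>z_1>\dots>z_k>0}\ \prod_{j=1}^k\frac{z_j^{q_j-1}}{\tau(z_j)^{r_j}}\,dz .$$
\end{lemma}
\noindent\textbf{Proof:}\\
For the lower bound, fix a chain and let $z_j=\max\{u_i:i\in F_j\setminus F_{j-1}\}$. Replacing each $u_i$ by the corresponding $z_j$ can only decrease the integrand. On $\{z_1>\dots>z_k\}$ the result is $\prod_j\tau(z_j)^{-r_j}$, by \eqref{eq:greedy}. The image of Lebesgue measure under $u\mapsto z$ is $\prod_jq_jz_j^{q_j-1}dz_j$. As there are finitely many chains, the lower bound follows.

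For the upper bound, it suffices to integrate over one ordering $u_{i_1}>\dots>u_{i_m}$. Extend the tight sets among $J_1,\dots,J_m$ to a chain. Choose $\eta\in(0,1/m]$ such that $\rho_H(J)\ge\underline\rho_H(|J|)+\eta$ whenever $J$ is not tight. Put
$$\rho^*(l)=\begin{cases}\underline\rho_H(l)&\text{if }l\in\{|F_0|,\dots,|F_k|\},\\ \underline\rho_H(l)+\eta&\text{otherwise.}\end{cases}$$
In the second case $J_l$ is not tight. Hence $\rho_H(J_l)\ge\rho^*(l)$ for all $l$, with equality at $l=0$ and $l=m$. By the middle expression in \eqref{eq:greedy}, the integrand is at most
$$\prod_{l=1}^m\tau(u_{i_l})^{-\{\rho^*(l)-\rho^*(l-1)\}} .$$

Consider the $j$th group of positions, $|F_{j-1}|<l\le|F_j|$. Write $q=q_j$ and $\xi=r_j/q$. Denote the variables of the group by $w_1>\dots>w_q$ and the corresponding increments of $\rho^*$ by $e_1,\dots,e_q$. Let $g_j(z)=z^{q}\tau(z)^{-r_j}$. We claim that
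\begin{equation}\label{eq:amgm}
\prod_{l=1}^q w_l\,\tau(w_l)^{-e_l}\le\Big(\frac{w_q}{w_1}\Big)^{\eta}\sum_{l=1}^q g_j(w_l).
\end{equation}
For $q=1$ this is an equality. For $q\ge2$, Lemma \ref{lem:pp} gives $\eta\le\xi\le1$ and
$$(e_1,\dots,e_q)=(\xi+\eta,\xi,\dots,\xi,\xi-\eta).$$
These numbers are nonnegative and sum to $r_j$. The left side of \eqref{eq:amgm} equals $(w_q/w_1)^{\eta/\xi}\prod_lg_j(w_l)^{e_l/r_j}$. The claim follows because $\xi\le1$ and a weighted geometric mean is at most its largest term.

Now multiply \eqref{eq:amgm} over the groups, expand the product of sums, and integrate with respect to $\prod_idu_i/u_i$. Each term selects one variable $z_j$ from each group, and $z_1>\dots>z_k$. Within a group,
$$\Big(\frac{w_q}{w_1}\Big)^\eta\le\prod_{l=1}^q\exp\Big\{-\frac\eta q\,\big|\log(w_l/z_j)\big|\Big\}.$$
So the unselected variables of the group integrate to at most $(2q/\eta)^{q-1}$. What remains is $\int_{L>z_1>\dots>z_k>0}\prod_jg_j(z_j)\,dz_j/z_j$, which is the integral attached to the chain.

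\begin{lemma}\label{lem:data}
Let $G$ be finite and $L\in(0,M)$. If $W_K^M(1)=\infty$, then $f(y|\sigma)=\infty$ for all $\sigma$. Otherwise,
$$\sigma^{n-r}e^{\SSE/(2\sigma^2)}f(y|\sigma)\asymp
\begin{cases}W_K^M(\sigma)&\text{for }\sigma\ge1,\\ \sum_{S\in\mathcal S}W^L_{K/S}(\sigma)&\text{for }\sigma<1.\end{cases}$$
\end{lemma}
\noindent\textbf{Proof:}\\
Denote the left side by $\tilde f(\sigma)$. Substitute $s_i=Q(u_i)$ and put $t_i=\sigma+s_i$. Let the columns of $O$ be an orthonormal basis of the column space of $K$, and put $\bar K=O^TK$ and $\bar y=O^Ty$. Up to a constant factor, $\tilde f(\sigma)$ is the integral over $u\in(0,M)^E$ of the $\mathcal N(0,\sigma^2I_r+\bar KD^{-1}\bar K^T)$ density at $\bar y$.

Since $\bar K\bar K^T$ is positive definite, this covariance matrix lies between two constant multiples of $\Omega=\bar K\diag(t_i^2)\bar K^T$. The Cauchy--Binet formula gives $\det\Omega\asymp\Phi_K(t)^2$. Let $t_*=\max_{S\in\mathcal S}\min_{i\in S}t_i$, with $t_*=\infty$ if $P_Ky=0$. Then
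$$\bar y^T\Omega^{-1}\bar y=\min\Big\{\sum_i\beta_i^2/t_i^2:K\beta=P_Ky\Big\}\asymp t_*^{-2}.$$
For the upper estimate, take the solution supported on a set $S$ attaining $t_*$. For the lower estimate, when $P_Ky\ne0$, the span of the columns with $t_i>t_*$ does not contain $P_Ky$. There are finitely many such spans, so $\sum_{i:t_i\le t_*}\beta_i^2\gtrsim1$ for every solution. Thus, for some $C_1,C_2>0$,
\begin{equation}\label{eq:sand}
\int\frac{e^{-C_1/t_*^2}}{\Phi_K(t)}\,du\lesssim\tilde f(\sigma)\lesssim\int\frac{e^{-C_2/t_*^2}}{\Phi_K(t)}\,du .
\end{equation}
We have $t_*\ge\sigma$, and finiteness of $W_K^M(\sigma)$ does not depend on $\sigma$. So Lemma \ref{lem:chain} proves the first assertion and the case $\sigma\ge1$.

Let $\sigma<1$ and $C_3=1+Q(L)$. The columns in any $S\in\mathcal S$ are independent by minimality, and
\begin{equation}\label{eq:contr}
\rho_{K/S}(J)=\rho(J\cup S)-|S|,\qquad J\subseteq E\setminus S .
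\end{equation}
For the lower bound, restrict \eqref{eq:sand} to $u_i\in(L/2,L)$ for $i\in S$ and $u_i\in(0,L)$ for $i\notin S$. There $t_*\ge Q(L/2)>0$ and all $t_i\le C_3$. Raising $t_i$ to $C_3$ for $i\in S$ and applying \eqref{eq:greedy} and \eqref{eq:contr} gives $\Phi_K(t)\le C_3^{|S|}\Phi_{K/S}(t)$. Hence $\tilde f(\sigma)\gtrsim W^L_{K/S}(\sigma)$ by Lemma \ref{lem:chain}.

For the upper bound, let $t_i^+=\max(t_i,1)\asymp1+s_i$ and $t_i^-=\min(t_i,1)$. The vectors $t$, $t^+$ and $t^-$ share an ordering, so \eqref{eq:greedy} gives $\Phi_K(t)=\Phi_K(t^+)\Phi_K(t^-)$. Let $S$ attain $t_*$. The union of $S$ with a basis of $K/S$ is a basis of $K$, so $\Phi_K(t^-)\ge\min(t_*,1)^{|S|}\Phi_{K/S}(t^-)$. Also $e^{-C_2/t_*^2}\lesssim\min(t_*,1)^{|S|}$. Therefore
\begin{equation}\label{eq:split}
\tilde f(\sigma)\lesssim\sum_{S\in\mathcal S}\int\frac{du}{\Phi_K(1+s)\,\Phi_{K/S}(t^-)} .
\end{equation}
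Fix $J\subseteq E$ and consider the region where $u_i\ge L$ exactly for $i\in J$. Introduce $u'\in(0,L)^E$, and put $u^{(1)}=(u_J,u'_{E\setminus J})$ and $u^{(2)}=(u'_J,u_{E\setminus J})$. For every $i$,
$$C_3(1+s_i)\ge1+Q(u_i^{(1)}),\qquad C_3\,t_i^-\ge\sigma+Q(u_i^{(2)}).$$
Insert these bounds in \eqref{eq:split} and average over $u'$. The map $(u,u')\mapsto(u^{(1)},u^{(2)})$ permutes coordinates and takes values in $(0,M)^E\times(0,L)^E$. By Lemma \ref{lem:chain}, the region contributes at most a constant times $W_K^M(1)\sum_SW^L_{K/S}(\sigma)$. Summing over $J$ completes the proof.

\begin{lemma}\label{lem:theta}
Assume (A1) and (A2), and let $V(\theta,\sigma)=\int(\det\Sigma)^{-1/2}\mu^N(ds)$. Uniformly in $\theta$ and $\sigma$, we have $V\asymp U+Z$. If no $v_i(\theta)$ is zero, then also $Z\lesssim\chi(\theta)U$, where $\chi(\theta)=\prod_{i=1}^n|v_i(\theta)|^{-1/N}$.
\end{lemma}
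\noindent\textbf{Proof:}\\
Write $\epsilon=\epsilon_\theta$ and $A_\theta=\one\one^T-\epsilon\Delta_\theta$. As $\theta\to0$, $A_\theta\to I$ and $\epsilon\to1$. As $\theta\to\infty$, $\epsilon\to0$ and $\Delta_\theta\to\Delta=(\|x_i-x_j\|^\kappa)_{i,j}$. In particular, $\Delta_\theta$ is bounded.

We have $z^T\Delta z<0$ for all nonzero $z$ with $\one^Tz=0$. For distinct points and $\kappa<2$, this is a theorem of \cite{sch}. For $\kappa=2$, it follows from $z^T\Delta z=-2\|\sum_iz_ix_i\|^2$ and (A2). Express $A_\theta$ in an orthonormal basis starting with $\one/\sqrt n$, and divide the last $n-1$ rows and columns by $\sqrt\epsilon$. As $\theta\to\infty$, the result tends to a positive definite block diagonal matrix. Since $\det A_\theta$ is positive and continuous, it follows that $\det A_\theta\asymp\epsilon^{n-1}$ on all of $\R_+$.

Let $\vol(J)=\det(K_J^TK_J)^{1/2}$ and $\eta_J=\max_{i\notin J}|v_i|$. We show that
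\begin{equation}\label{eq:vol}
\vol(J)\asymp\epsilon^{|J|-1}\eta_J,\qquad1\le|J|\le n .
\end{equation}
The columns $K_0,\dots,K_n$ have norms in $[1,\sqrt n]$, and any two differ by $O(\epsilon)$. So adding a column to a nonempty set multiplies its volume by $O(\epsilon)$, and $\vol(J)\lesssim\epsilon^{|J|-1}$. By Cramer's rule,
$$\vol(E\setminus\{i\})=|v_i|\det A_\theta\asymp|v_i|\epsilon^{n-1}.$$
This shows that $|v_i|\lesssim1$. Enlarging $J$ to $E\setminus\{i\}$, for $i\notin J$, gives the lower bound in \eqref{eq:vol}.

The upper bound is clear if $0\notin J$, since then $\eta_J\ge1$. If $0\in J$, we use $K_0=\sum_{i\ge1}v_iK_i$. For $J=\{0\}$ this gives $\vol(J)\lesssim\eta_J$. Otherwise pick $j\in J\setminus\{0\}$. The distance from $K_0$ to the span of the other columns in $J$ is at most $\|\sum_{i\notin J}v_i(K_i-K_j)\|\lesssim\epsilon\eta_J$. Multiplying by $\vol(J\setminus\{0\})\lesssim\epsilon^{|J|-2}$ proves \eqref{eq:vol}. Note that $\eta_J\asymp1$ when $|J|\le1$.

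By the Cauchy--Binet formula, with $\vol(\emptyset)=1$,
$$\det\Sigma=\sum_{|J|\le n}\sigma^{2(n-|J|)}\vol(J)^2\prod_{j\in J}s_j^2 .$$
Hence $(\det\Sigma)^{1/2}\asymp\sigma^n+X/\epsilon$, where $X=\sum_{1\le|J|\le n}\eta_J\,\sigma^{n-|J|}\prod_{j\in J}(\epsilon s_j)$. Let $\bar s=\max_is_i$ and
$$Y_1=(\sigma+\bar s)(\sigma+\epsilon\bar s)^{n-1},\qquad
Y_2=\frac1\epsilon\max_i|v_i|\prod_{j\ne i}(\sigma+\epsilon s_j).$$
Expanding the products gives $Y_2\asymp(\sigma^n+X)/\epsilon$ and $(\det\Sigma)^{1/2}\lesssim\min(Y_1,Y_2)$. The terms with $|J|=1$ give $X\gtrsim\sigma^{n-1}\epsilon\bar s$. If $\epsilon\bar s\le\sigma$, this yields $(\det\Sigma)^{1/2}\gtrsim Y_1$. If $\epsilon\bar s>\sigma$, it yields $X\gtrsim\sigma^n$ and so $(\det\Sigma)^{1/2}\gtrsim Y_2$. Thus
$$(\det\Sigma)^{-1/2}\asymp Y_1^{-1}+Y_2^{-1}.$$

Put $\psi(t)=(\sigma+t)^{-1}(\sigma+\epsilon t)^{1-n}$. Since $\epsilon/(\sigma+\epsilon t)\le1/(\sigma+t)$, we have $-\psi'(t)\asymp\psi(t)/(\sigma+t)$. Therefore
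\begin{equation}\label{eq:U}
\int Y_1^{-1}d\mu^N=\int_0^\infty-\psi'(t)\,G(t)^N\,dt\asymp U .
\end{equation}
Next,
\begin{equation}\label{eq:Z}
Y_2^{-1}=\epsilon\int_0^\infty\prod_{i=0}^n\frac{1\{\sigma+\epsilon s_i>|v_i|t\}}{\sigma+\epsilon s_i}\,dt,
\end{equation}
so $\int Y_2^{-1}d\mu^N=Z$. This proves $V\asymp U+Z$.

For the last assertion we may assume that $G$ is finite, since otherwise $U=\infty$. H\"older's inequality gives $Z\le\chi(\theta)\,\epsilon\int_0^\infty h(t)^Ndt$. We use the identity \eqref{eq:Z} with all $|v_i|$ replaced by 1, and then Lemma \ref{lem:chain} for an $n\times N$ matrix with any $n$ columns independent. The only chain of such a matrix is $\emptyset\subset E$. We obtain
\begin{align*}
\epsilon\int_0^\infty h(t)^Ndt&=\epsilon\int\min_i\prod_{j\ne i}(\sigma+\epsilon s_j)^{-1}\mu^N(ds)\\
&\asymp\int_0^M\frac{\epsilon\,u^n\,du}{\{\sigma+\epsilon Q(u)\}^n}\le\int_0^Mu^n\psi(Q(u))\,du .
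\end{align*}
The last integral equals $N^{-1}\int Y_1^{-1}d\mu^N$, so \eqref{eq:U} completes the proof.\\

{\large\noindent\textbf{Proof of Theorem \ref{thm:main}}}\\

\noindent For fixed $\sigma$ and $t$, the integrand of \eqref{eq:f} is bounded away from zero on $(0,t]^N$. So if $G(t)=\infty$ for some $t$, then $f(y|\sigma)=\infty$ for all $\sigma$. By Lemma \ref{lem:data}, the same holds if $G$ is finite and (i) fails. In the remaining case, integrate the estimate of Lemma \ref{lem:data} with respect to $\nu$. Since $e^{-\SSE/(2\sigma^2)}\asymp1$ for $\sigma\ge1$, the integral is finite exactly when (ii) and (iii) hold.\\

{\large\noindent\textbf{Proof of Theorem \ref{thm:simple}}}\\

\noindent We may assume that $G$ is finite, since otherwise the posterior is improper and both tests fail.

(i) Here $\rho(J)=\min(|J|,r)>r|J|/N$ for $0<|J|<N$, so the only chain of $K$ is $\emptyset\subset E$. By \eqref{eq:parts},
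$$\int_0^\infty\frac{G(t)^N\,dt}{(1+\sigma+t)^{r+1}}=\frac Nr\,W_K^M(1+\sigma)\asymp W_K^M(\max(\sigma,1)).$$
This is infinite for all $\sigma$ if $W_K^M(1)=\infty$. Every $S\in\mathcal S$ is a basis of $K$, so $K/S=0$ and $W^L_{K/S}$ is a positive constant. Hence \eqref{eq:generic} is equivalent to (i)--(iii) of Theorem \ref{thm:main}.

(ii) Suppose the null space of $H$ is spanned by a vector with $q'\ge1$ nonzero entries and $l'$ zero entries. The bases of $H$ are obtained by deleting one index from the support of this vector. So, for $\tau=\sigma+Q$, the integral on the left in Lemma \ref{lem:chain} factors. Each index outside the support contributes $\int du/\tau(u)$. The columns in the support have a single chain, with $(q_1,r_1)=(q',q'-1)$. Applying Lemma \ref{lem:chain} to $H$ and to these columns gives $W_H^{L'}\asymp\Gamma^{L'}_{q',l'}$ for $0<L'\le M$. In particular, $W_K^M\asymp\Gamma^M_{q,N-q}$.

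The members of $\mathcal S$ are the supports of those solutions of $K\beta=y$ that vanish somewhere on the support of $v$. For such a set $S$, the matrix $K/S$ has $N-|S|$ columns, rank $n-|S|$ and the nonzero null vector $v_{E\setminus S}$. Hence $W^L_{K/S}\asymp\Gamma^L_{q',l_*}$ for some $1\le q'\le q_*$, and $q'=q_*$ for at least one $S$. Finally, $\Gamma^L_{q',l_*}\lesssim\Gamma^L_{q_*,l_*}$ for $\sigma<1$. This holds because $z^{q'-1}\le1+z^{q_*-1}$ for $z>0$, and the first factor of $\Gamma^L_{q_*,l_*}$ is bounded away from zero.\\

{\large\noindent\textbf{Proof of Proposition \ref{prop:gamma}}}\\

\noindent Condition (i) says that $G$ is finite, so assume it. For $t\ge1$,
\begin{equation}\label{eq:G}
G(t)\asymp t^\alpha\ \text{ if }a\ne0,\qquad G(t)\asymp\log(1+t)\ \text{ if }a=0 .
\end{equation}
Consider the integral $\int_0^Mu^{q_j-1}\{\sigma+Q(u)\}^{-r_j}du$. By \eqref{eq:parts}, or directly if $r_j=0$, it is finite exactly when $r_j+2aq_j>0$. In that case it is of order $G(\sigma)^{q_j}\sigma^{-r_j}$ for $\sigma\ge1$.

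If $W_K^M(1)<\infty$, restrict \eqref{eq:W} to $u_1>L$ and $u_j<L$ for $j\ge2$. This shows that $r_1+2aq_1>0$, which is (ii) by Lemma \ref{lem:pp}. Conversely, (ii) and Lemma \ref{lem:pp} give $r_j+2aq_j>0$ for all $j$. Dropping the ordering in \eqref{eq:W} then gives $W_K^M(\sigma)\lesssim G(\sigma)^N\sigma^{-r}$ for $\sigma\ge1$. Restricting to $u_1<G(\sigma)$ gives the reverse bound. By \eqref{eq:G}, conditions (i) and (ii) of Theorem \ref{thm:main} are therefore equivalent to (ii) and (iii) of the proposition.

Condition (iii) of Theorem \ref{thm:main} reads
\begin{equation}\label{eq:small}
\int_0^1\sigma^{r-n-2c-1}e^{-(\SSE+2d)/(2\sigma^2)}\,W^L_{K/S}(\sigma)\,d\sigma<\infty\quad\text{for all }S\in\mathcal S .
\end{equation}
Since $1\lesssim W^L_{K/S}(\sigma)\lesssim\sigma^{-r}$ for $\sigma<1$, it holds if $\SSE+2d>0$ and fails if $\SSE+2d<0$. Suppose $\SSE+2d=0$. If $b>0$, every negative power of $Q$ is integrable on $(0,L)$. Then $W^L_{K/S}\asymp1$, and \eqref{eq:small} means $n+2c<r$.

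If $b=0$, then $Q(u)\propto u^{1/\alpha}$. For a chain of $K/S$, put $g=\sum_j\max(r_j-\alpha q_j,0)$. By Lemma \ref{lem:pp}, the minimum of $\rho_{K/S}(J)-\alpha|J|$ over $J$ equals $\sum_j\min(r_j-\alpha q_j,0)$. So \eqref{eq:contr} gives
$$g=\max_{S\subseteq J\subseteq E}\{r-\rho(J)-\alpha(N-|J|)\},$$
whichever chain is used. Dropping the ordering in \eqref{eq:W} gives $W^L_{K/S}(\sigma)\lesssim\sigma^{-g}\{\log(e/\sigma)\}^N$. For a lower bound, restrict $u_j$ to $(L/2,L)$ when $r_j\le\alpha q_j$, and to $(0,\sigma^\alpha L/2)$ otherwise. This is compatible with the ordering because the slopes are nondecreasing, and it gives $W^L_{K/S}(\sigma)\gtrsim\sigma^{-g}$. Thus the integral in \eqref{eq:small} is finite exactly when $n+2c<r-g$. Taking all $S\in\mathcal S$ gives (iv).\\

{\large\noindent\textbf{Proof of Theorem \ref{thm:theta}}}\\

\noindent (i) Let $\bar V(\sigma)=\int V(\theta,\sigma)\,\Pi(d\theta)$. The function $\bar V(\sigma)$ is nonincreasing and $\sigma^n\bar V(\sigma)$ is nondecreasing. So $\bar V$ is finite everywhere or nowhere. By Lemma \ref{lem:theta}, \eqref{eq:test} is equivalent to
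\begin{equation}\label{eq:Vbar}
\int\bar V(\max(\sigma,1))\,\nu(d\sigma)<\infty .
\end{equation}

Suppose \eqref{eq:Vbar} holds. A Gaussian integration gives
$$\int_{\R^n}m(y)e^{-y^Ty/2}\,dy=\int\bar V\big(\sqrt{1+\sigma^2}\big)\,\nu(d\sigma)<\infty,$$
so $m(y)<\infty$ almost everywhere. For every $y$,
$$m(y)\le\int\bar V\,d\nu\le\bar V(1)\int_{(0,1)}\sigma^{-n}\,\nu(d\sigma)+\int_{[1,\infty)}\bar V\,d\nu,$$
which is finite under the additional assumption on $\nu$.

Conversely, suppose $m(y)<\infty$ for some $y$. As in \cite{dr1}, we use $y^T\Sigma^{-1}y\le y^Ty/\sigma^2$ and obtain $\int e^{-y^Ty/(2\sigma^2)}\bar V(\sigma)\,\nu(d\sigma)<\infty$. Hence $\bar V(1)$ and $\int_{[1,\infty)}\bar V\,d\nu$ are finite. Moreover, the posterior is proper for some fixed $\theta$. For this $\theta$ we have $r=n$ and $\SSE=0$, so Theorem \ref{thm:main}(iii) gives $\nu((0,1))<\infty$. This proves \eqref{eq:Vbar}.

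(ii) We show that, for almost every design, $\chi$ is bounded near $0$ and $\infty$ and is locally integrable on $\R_+$.

The affinely independent designs form an open set with null complement. On this set, the map to the distances $\delta_{ij}=\|x_i-x_j\|$, $i<j$, has a surjective derivative. Indeed, a linear relation among the gradients of the $\delta_{ij}^2$, with coefficients $\zeta_{ij}=\zeta_{ji}$, gives $\sum_{j\ne i}\zeta_{ij}(x_i-x_j)=0$ for each $i$. This forces all $\zeta_{ij}$ to vanish. So the image $\mathcal D$ is open and preimages of null sets are null. It is therefore enough to consider almost every $\delta\in\mathcal D$.

As $\theta\to0$, $A_\theta^{-1}\one\to\one$. To treat $\theta\to\infty$, note that $\det\Delta$, the entries of $\mathrm{adj}(\Delta)\one$ and their sum are polynomials in the $\delta_{ij}^\kappa$. None of them vanishes at $\Delta=\one\one^T-I$, so for almost every $\delta$ they are all nonzero. For large $\theta$ we then have $A_\theta\Delta_\theta^{-1}\one=(\one^T\Delta_\theta^{-1}\one-\epsilon_\theta)\one$. Hence
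$$A_\theta^{-1}\one\to\Delta^{-1}\one/(\one^T\Delta^{-1}\one),$$
and this limit has no zero entry. Thus $\chi$ is bounded outside a compact subset of $\R_+$.

Next, suppose $v_j(\theta,\delta)=0$, and choose $l\ge1$ with $v_l\ne0$. Differentiating $A_\theta^{-1}\one$ at this point gives
$$\frac{\partial v_j}{\partial\delta_{jl}}=-(A_\theta^{-1})_{jj}\,v_l\,\frac{\varphi'(\delta_{jl}/\theta)}{\theta}\ne0 .$$
So the zero set of $v_j$ in $\R_+\times\mathcal D$ is a $C^1$ manifold of the same dimension as $\mathcal D$. Its projection to $\mathcal D$ is critical exactly where $\partial v_j/\partial\theta=0$. The critical values of a $C^1$ map between manifolds of equal dimension form a null set \citep{sard}. Hence, for almost every $\delta$, all zeros of all the functions $v_j(\cdot,\delta)$ are simple. They lie in a compact set, so there are finitely many. Near any such zero $\theta_0$ we have $\chi(\theta)\lesssim|\theta-\theta_0|^{-n/N}$, which is integrable.

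Now put $\bar U(\theta)=\int U(\theta,1+\sigma)\,\nu(d\sigma)$ and suppose $\int\bar U\,d\Pi<\infty$. Then $\bar U$ is finite at some $\theta'$. Since $\bar U(\theta)\le\max(1,\epsilon_{\theta'}/\epsilon_\theta)^{n-1}\bar U(\theta')$, it is bounded on compact sets. So is the density of $\Pi$, and therefore $\int\chi\bar U\,d\Pi<\infty$. The bound $Z\lesssim\chi U$ of Lemma \ref{lem:theta} holds $\Pi$ almost everywhere and gives \eqref{eq:test}. The reverse implication is immediate.\\

{\large\noindent\textbf{Proof of Proposition \ref{prop:theta}}}\\

\noindent If (i) fails, then $U=\infty$. Assume (i) and let $\sigma\ge1$. As $G$ is nondecreasing, the part of $U$ over $(0,\sigma)$ is at most a constant times the part over $(\sigma,2\sigma)$. Substituting $t=\sigma z$ gives
$$U(\theta,\sigma)\asymp\sigma^{-n}\int_1^\infty\frac{G(\sigma z)^N\,dz}{z^2(1+\epsilon_\theta z)^{n-1}} .$$
If $a\ne0$, then $G(\sigma z)\asymp G(\sigma)z^\alpha$ by \eqref{eq:G}, and the integral is finite exactly when $\alpha N<n$. In that case, splitting it at $z=1/\epsilon_\theta$ gives
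$$U(\theta,\sigma)\asymp\sigma^{-n}G(\sigma)^N\omega(\theta).$$
The same estimate holds for $a=0$, because then $G(\sigma)\le G(\sigma z)\lesssim G(\sigma)\log(ez)$ and $\omega=1$. By Theorem \ref{thm:theta}(ii), \eqref{eq:test} is therefore equivalent to $\alpha N<n$, condition (iv) and
$$\int_0^\infty(1+\sigma)^{-n}G(1+\sigma)^N\sigma^{-2c-1}e^{-d/\sigma^2}\,d\sigma<\infty .$$
This integral converges at zero exactly under (ii), and at infinity exactly when $\alpha N<n+2c$.

\begin{thebibliography}{99}

\bibitem[Barthe(1998)]{bar} Barthe, F., 1998. On a reverse form of the Brascamp--Lieb inequality. Invent. Math. 134, 335--361.

\bibitem[Barthelm\'e and Usevich(2021)]{bu} Barthelm\'e, S., Usevich, K., 2021. Spectral properties of kernel matrices in the flat limit. SIAM J. Matrix Anal. Appl. 42, 17--57.

\bibitem[Berger et~al.(2001)]{bds} Berger, J.O., De Oliveira, V., Sans\'o, B., 2001. Objective Bayesian analysis of spatially correlated data. J. Amer. Statist. Assoc. 96, 1361--1374.

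\bibitem[Dixit and Roy(2021a)]{dr1} Dixit, A., Roy, V., 2021a. Posterior impropriety of some sparse Bayesian learning models. Statist. Probab. Lett. 171, 109039. arXiv:2008.00242.

\bibitem[Dixit and Roy(2021b)]{dr2} Dixit, A., Roy, V., 2021b. Analyzing relevance vector machines using a single penalty approach. arXiv:2107.02085.

\bibitem[Edmonds(1971)]{edm} Edmonds, J., 1971. Matroids and the greedy algorithm. Math. Programming 1, 127--136.

\bibitem[Fujishige(2009)]{fuj} Fujishige, S., 2009. Theory of principal partitions revisited. In: Research Trends in Combinatorial Optimization. Springer, pp. 127--162.

\bibitem[Hepp(1966)]{hepp} Hepp, K., 1966. Proof of the Bogoliubov--Parasiuk theorem on renormalization. Comm. Math. Phys. 2, 301--326.

\bibitem[Hobert and Casella(1996)]{hc} Hobert, J.P., Casella, G., 1996. The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. J. Amer. Statist. Assoc. 91, 1461--1473.

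\bibitem[Karaku\c{s} and Ey\"upo\u{g}lu(2026)]{ke} Karaku\c{s}, O., Ey\"upo\u{g}lu, C., 2026. Posterior tail indices and the existence of posterior moments in binary regression under separation. arXiv:2612.22195.

\bibitem[Mur\'e(2018)]{mure} Mur\'e, J., 2018. Propriety of the reference posterior distribution in Gaussian process modeling. arXiv:1805.08992.

\bibitem[Rao and Roy(2023)]{rr} Rao, Y., Roy, V., 2023. Necessary and sufficient conditions for posterior propriety for generalized linear mixed models. arXiv:2302.00665.

\bibitem[Rom\'an and Hobert(2012)]{rh} Rom\'an, J.C., Hobert, J.P., 2012. Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. Ann. Statist. 40, 2823--2849.

\bibitem[Sard(1942)]{sard} Sard, A., 1942. The measure of the critical values of differentiable maps. Bull. Amer. Math. Soc. 48, 883--890.

\bibitem[Schoenberg(1937)]{sch} Schoenberg, I.J., 1937. On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. Ann. of Math. 38, 787--793.

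\bibitem[Sun et~al.(2001)]{sth} Sun, D., Tsutakawa, R.K., He, Z., 2001. Propriety of posteriors with improper priors in hierarchical linear mixed models. Statist. Sinica 11, 77--95.

\bibitem[Tipping(2001)]{tip} Tipping, M.E., 2001. Sparse Bayesian learning and the relevance vector machine. J. Mach. Learn. Res. 1, 211--244.

\end{thebibliography}

\end{document}
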